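# Which convex costs explore by themselves? Symmetry and regret in continuous-time episodic reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent controlling a linear diffusion with unknown drift can achieve logarithmic regret when the optimal policy excites every direction of the parameter space. For quadratic costs this fails as soon as the number $p$ of controls exceeds the state dimension $d$. We ask which convex control costs share this defect, and trace it to symmetry. For analytic costs with $d\ge2$ and $p\le 2d$, regret of order $\sqrt N$ over $N$ episodes is unavoidable exactly when the cost is rotationally symmetric in $d+1$ coordinates. Otherwise the regret is $O(\ln N)$ at almost every system. The threshold $2d$ is sharp, and beyond it a polynomial symmetry remains necessary. Polytope constraints, polyhedral penalties and Shannon's entropy remove the defect in all dimensions. We also determine the optimal Bayes regret up to constants. For the entropy on $p$ actions it is $N^{1/4}(\ln N)^{p-2}$ if $d=1$, $(\ln N)^2$ if $d=2$, and $\ln N$ if $d\ge3$.

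**Key words.** Continuous-time reinforcement learning, linear-convex, self-exploration, Bayes regret, Shannon's entropy, Blaschke–Kakutani theorem

**AMS subject classifications.** 93E35, 68Q32, 62C10, 52A20

## 1 Introduction

Exploration is costly because it requires actions that the agent believes to be suboptimal. It is unnecessary when the optimal actions already reveal the model. Szpruch, Treetanthiploet and Zhang [13] call this *self-exploration*. For linear-convex models with a quadratic performance gap, they show that it lowers the regret bound from about $\sqrt N$ to $(\ln N)^2$. Their framework admits constraints, sparsity penalties and entropy, but they translate self-exploration into a condition on the model only for quadratic costs. In this work we study how the shape of the control cost decides the matter.

### 1.1 Linear-convex control problem with known parameter

Fix $T,L>0$ and $x_0\in\mathbb R^d$, and let $\Theta=[-L,L]^{d\times(d+p)}$. For $\theta=(A,B)\in\Theta$, let $V^\star(\theta)$ be the infimum, over square-integrable progressively measurable controls $\alpha$, of
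$$
J(\alpha;\theta)=\mathbb E\int_0^T\big(f_0(X_t)+h(\alpha_t)\big)dt,\qquad dX_t=(AX_t+B\alpha_t)\,dt+dW_t,\quad X_0=x_0,
$$
where $W$ is a standard Brownian motion in $\mathbb R^d$.

**H.1.** *The function $f_0:\mathbb R^d\to\mathbb R$ is strongly convex with a Lipschitz gradient. The function $h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and strongly convex, and its domain spans $\mathbb R^p$.*

One example is the entropy $h_{\rm en}$, equal to $\sum_i a_i\ln a_i$ on the probability simplex and to $\infty$ elsewhere. Throughout, $F=h^*$ is the convex conjugate of $h$. Its gradient $\nabla F(z)=\arg\max_a(z\cdot a-h(a))$ is Lipschitz and monotone.

A *feedback* is a measurable map $\psi:[0,T]\times\mathbb R^d\to\mathbb R^p$ such that $|\psi(t,0)|$ and the Lipschitz constant of $\psi(t,\cdot)$ are bounded in $t$. Let $X^{\theta,\psi}$ be its state process, and put
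$$
Z^{\theta,\psi}_t=\begin{pmatrix}X_t^{\theta,\psi}\\ \psi(t,X_t^{\theta,\psi})\end{pmatrix},\qquad
\Lambda_{\min}(\psi,\theta)=\lambda_{\min}\Big(\mathbb E\int_0^T Z_t^{\theta,\psi}(Z_t^{\theta,\psi})^\top dt\Big).
$$
We use two known facts. They are Proposition 1.1 (taken from [5]), and Proposition 3.3 with Lemma 6.1, in the December 2021 arXiv version of [13].

**Proposition 1.1.** *Suppose (H.1) holds. There are constants $C,c>0$ such that:*

1. *Each $\theta\in\Theta$ has an optimal feedback $\psi_\theta$, which is $C$-Lipschitz in $x$ and satisfies $|\psi_\theta(t,0)|\le C$ and $|\psi_\theta(t,x)-\psi_{\theta'}(t,x)|\le C(1+|x|)|\theta-\theta'|$.*
2. *Let $\psi^e$ play $p$ fixed linearly independent points of $\operatorname{dom}h$ in turn, each for time $T/p$. Then $\Lambda_{\min}(\psi^e,\theta)\ge c$ on $\Theta$.*

### 1.2 Self-exploration and our contributions

**Episodic learning and regret.** A learning algorithm $\Psi=(\Psi_m)$ chooses the feedback for episode $m$ measurably from the earlier state paths. Episodes are driven by independent Brownian motions. With $\Delta(\psi,\theta)=J(\psi;\theta)-V^\star(\theta)$, the regret and the optimal Bayes regret are
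$$
\mathcal R_N(\Psi,\theta)=\sum_{m=1}^N\mathbb E_\theta\,\Delta(\Psi_m,\theta),\qquad
\mathcal R_N^\star=\inf_\Psi\int_\Theta\mathcal R_N(\Psi,\theta)\,\pi(d\theta).
$$
Here $\pi$ is any fixed prior on $\Theta$ whose density is bounded above and away from zero. The strength of self-exploration at $\theta$ is
$$\lambda(\theta)=\Lambda_{\min}(\psi_\theta,\theta).$$

**The question.** If $h(a)=|a|^2/2$, the optimal control stays in the row space of $B$. Hence $\lambda\equiv0$ when $p>d$. This looks like a dimension count that any cost should obey, since at each time a $d$-dimensional state produces only a $d$-dimensional set of actions. However, a curved $d$-dimensional set can span $\mathbb R^p$. *For which convex costs does it fail to do so, and what regret is achievable for the others?*

**The answer.**

- For analytic costs and $d\ge2$, failure requires a polynomial symmetry of $h^*$. For $p\le2d$, failure is equivalent to a rotational symmetry of $h$ (Theorem 2.4).
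- A quadratic cost with a polytope constraint or an $\ell^1$ penalty allows logarithmic regret at almost every system, for all $d$ and $p$ (Proposition 2.5). With a centred Euclidean ball constraint and $p>d$, the optimal regret remains of order $\sqrt N$.
- The optimal Bayes regret is determined, up to constants, by the law of $\lambda(\theta)$ (Theorem 2.1). We evaluate it for the quadratic and entropy costs (Theorem 2.6). For the entropy, the power of $N$ does not depend on the number of actions.

### 1.3 Related works

For continuous-time linear-quadratic models, Basei, Guo, Hu and Zhang [1] obtain near-logarithmic regret under an identifiability condition. With zero terminal cost it means that $B$ has full column rank. The linear-convex bound of [5], the fast rate of [13] and the nonlinear fast rate of [16] all assume that the optimal policy is exciting. For $p\ge2$, the uniform assumption $\inf_\Theta\lambda>0$ of [13] fails on our $\Theta$ whatever the cost.

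In discrete time, square-root lower bounds caused by uninformative optimal policies appear in [3, 12, 17], and our lower bound builds on their change-of-measure idea. Liu separates logarithmic from square-root local minimax regret [10], and finds intermediate minimax exponents on fixed parameter sets [11]. Vignola, Zeilinger and Lee [15] show that singular input penalties can help, and observe that their constant deteriorates near degenerate systems. Jia [7] analyses the local minimax problem near $B=0$ for a scalar state. All these works have quadratic action costs.

A crossover from $\sqrt N$ to a logarithm with an inverse-square constant is known in pricing [2]. Probing triggered by a lack of information goes back at least to Lai and Wei [9].

For a squared norm and $p=d+1$, Theorem 2.4(2) is the analytic case of the Blaschke–Kakutani characterisation of ellipsoids; see [8] and the local version [6]. We have not found the extension to $p\le2d$ in the literature. The Taylor-coefficient argument for Theorem 2.4(1) is related to Timorin's work on maps sending lines to plane curves [14].

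**Notation.** We write $\|\xi\|^2=\mathbb E\int_0^T|\xi_t|^2dt$ and $Z^\theta=Z^{\theta,\psi_\theta}$. Thus $\lambda(\theta)=\min_{|w|=1}\|w\cdot Z^\theta\|^2$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,p,T,L,x_0,f_0,h,\psi^e$ and $\pi$.

## 2 Phase-based learning algorithm and main results

### 2.1 The algorithm and its regret bound

We modify the phased algorithm of [13] so that it explores only when the greedy episodes have been uninformative.

> **Algorithm 1.** Choose any $\theta_1\in\Theta$. For $k=1,2,\dots$, with $n=2^k$:
>
> 1. Execute $\psi_{\theta_k}$ for $n$ episodes. Let $G^g$ be the sum of $\int_0^TZ_tZ_t^\top dt$ over them.
> 2. If $\lambda_{\min}(G^g)<\sqrt n$, execute $\psi^e$ for $\lceil\sqrt n\,\rceil$ episodes.
> 3. Let $\theta_{k+1}$ be the Euclidean projection onto $\Theta$ of $\big(\sum\int_0^T dX_t\,Z_t^\top\big)(I+G)^{-1}$, where $G=\sum\int_0^TZ_tZ_t^\top dt$ and both sums run over this cycle.

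For lower bounds, the optimal action must respond to the parameter. The following assumption ensures this.

**H.2.** *Either $h$ is finite with a Lipschitz gradient near its minimiser, or $h=h_{\rm en}$ and $p\ge2$.*

**Theorem 2.1.** *Suppose (H.1) holds, and let*
$$\Phi_N(\lambda)=\sum_{m=1}^N\frac1{\sqrt m+m\lambda}.$$

1. *Algorithm 1 satisfies $\mathcal R_N(\Psi,\theta)\le C\,\Phi_N(\lambda(\theta))$ for all $\theta\in\Theta$ and $N\ge1$.*
2. *If (H.2) also holds, then $\mathcal R_N^\star\asymp\int_\Theta\Phi_N(\lambda(\theta))\,\pi(d\theta)$.*

### 2.2 Self-exploring costs

Define the closed cone
$$
\mathcal D=\{B\in\mathbb R^{d\times p}:\ \text{some }v\ne0\text{ satisfies }v\cdot\nabla F(B^\top y)=0\text{ for all }y\in\mathbb R^d\}.
$$

**Proposition 2.2.** *Under (H.1), $\lambda(A,B)=0$ if and only if $B\in\mathcal D$.*

The vanishing of $\lambda$ therefore does not depend on $A$, $f_0$, $T$ or $x_0$.

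**Definition 2.1.** The cost $h$ is *self-exploring* in dimension $d$ if $\mathcal D$ has Lebesgue measure zero.

**Corollary 2.3.** *Suppose (H.1) holds.*

1. *If $h$ is self-exploring, then Algorithm 1 has regret $O(\ln N)$ at almost every $\theta$, and $\mathcal R_N^\star=o(\sqrt N)$.*
2. *If $h$ is not self-exploring and (H.2) holds, then $\mathcal R_N^\star\asymp\sqrt N$, and no algorithm has regret $o(\sqrt N)$ at almost every $\theta$.*

Our main structural result concerns the following costs, which satisfy (H.2).

**H.3.** *The function $h$ is finite, has a Lipschitz gradient, and is real analytic away from its minimiser.*

**Theorem 2.4.** *Suppose (H.1) and (H.3) hold, and $d\ge2$.*

1. *If $h$ is not self-exploring, then $p>d$, $\mathcal D=\mathbb R^{d\times p}$, and some nonzero polynomial vector field $\xi:\mathbb R^p\to\mathbb R^p$ satisfies $\xi\cdot\nabla F\equiv0$.*
2. *Let $p\le2d$. Then $h$ fails to be self-exploring if and only if $p>d$ and there are linear coordinates $a=(a',a'')\in\mathbb R^{d+1}\times\mathbb R^{p-d-1}$ in which $h$ depends only on $|a'|$ and $a''$.*

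*Remark 2.1.* Both restrictions on the dimensions in part 2 are sharp. If $d=1$ and $h$ is a squared norm, then $\nabla F(B^\top y)=y\nabla F(B^\top)$. Self-exploration then fails for all $p\ge2$, whatever the norm.

If $p\ge2d+1$, take $F=(P_1^2+P_2^2)^{1/2}$, where $P_1=|z|^2$, $P_2=z^\top Dz$ and $D=\operatorname{diag}(1,\dots,p)$. Off the origin its Hessian is bounded and at least $2I$, so $h=F^*$ satisfies (H.1) and (H.3). The vectors $\nabla F(B^\top y)$ lie in $\operatorname{ran}B^\top+D\operatorname{ran}B^\top$, which has dimension at most $2d$. Hence $h$ is not self-exploring.

Yet this $F$ has no nontrivial connected group of linear symmetries. By unique factorisation of $F^2=(P_1+iP_2)(P_1-iP_2)$, each element of such a group multiplies $P_1+iP_2$ by a constant of modulus one. The values of $P_1+iP_2$ fill a sector of the first quadrant, so the constant is $1$. Only diagonal sign changes preserve both $P_1$ and $P_2$.

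The following nonsmooth costs need no restriction on the dimensions.

**Proposition 2.5.** *Let $h(a)=\frac12a^\top Ra+\varphi(a)$ with $R$ positive definite. Suppose $\varphi$ is a polyhedral norm, or the convex indicator of a bounded polytope with $0$ in its interior. Then $h$ is self-exploring for all $d$ and $p$.*

### 2.3 Optimal regret for quadratic and entropy costs

Even when $\mathcal D$ is null, systems close to it can dominate the Bayes regret.

**Theorem 2.6.** *Suppose (H.1) holds and $N\ge2$. If $h(a)=|a|^2/2$, then*
$$
\mathcal R_N^\star\asymp\begin{cases}\sqrt N,&p>d,\\ N^{1/4},&p=d,\\ (\ln N)^2,&p=d-1,\\ \ln N,&p\le d-2.\end{cases}
$$
*If $h=h_{\rm en}$ and $p\ge2$, then $B\in\mathcal D$ exactly when two columns of $B$ coincide, and*
$$
\mathcal R_N^\star\asymp\begin{cases}N^{1/4}(\ln N)^{p-2},&d=1,\\ (\ln N)^2,&d=2,\\ \ln N,&d\ge3.\end{cases}
$$
*Algorithm 1 attains all these rates.*

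*Remark 2.2.* As in [13], actions in the entropy model are never sampled: the drift is $AX_t+B\alpha_t$ with $\alpha_t$ in the simplex. The exploration comes entirely from the nonlinearity of the softmax map.

*Remark 2.3.* For $p>2d$, Theorem 2.4 gives only a necessary condition for failure. Our lower bounds do not cover the $\ell^1$ penalty, which violates (H.2). We do not track how constants depend on $d$ and $p$.

## 3 Proof of Proposition 2.2

Assume (H.1) throughout this section. Let $X^{t,x}$ be the state under $\theta$ and $\psi_\theta$, started from $x$ at time $t$. Define
$$
Y_\theta(t,x)=\mathbb E\int_t^Te^{A^\top(s-t)}\nabla f_0(X_s^{t,x})\,ds.
$$
By Girsanov's theorem, the law of the state path under any feedback is equivalent to that of $x_0+W$. In particular, $X_t$ has full support for $t>0$.

**Lemma 3.1.** *The function $Y$ is continuous in $(\theta,t,x)$, and one may take $\psi_\theta=\nabla F(-B^\top Y_\theta)$. With $\tau=T-t$,*
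$$
\begin{aligned}
|Y_\theta(t,x)-Y_\theta(t,x')|&\le C\tau|x-x'|,\\
|Y_\theta(t,x)-\tau\nabla f_0(x)|&\le C\tau^{3/2}(1+|x|),\\
|Y_\theta(t,x)-Y_{\theta'}(t,x)|&\le C\tau^2(1+|x|)|\theta-\theta'|.
\end{aligned}\tag{3.1}
$$
*For $t<T$, the map $Y_\theta(t,\cdot)$ is onto $\mathbb R^d$.*

*Proof.* Proposition 1.1 and Gronwall's lemma give $|X^{t,x}_s-X_s^{t,x'}|\asymp|x-x'|$ and $\mathbb E|X_s^{t,x}-x|\le C\sqrt\tau(1+|x|)$. They also show that replacing $\theta$ by $\theta'$ moves $X^{t,x}_s$ by at most $C\tau(1+|x|)|\theta-\theta'|$ in $L^1$. This proves (3.1) and, with the flow property, continuity.

Let $(X^*,\alpha^*)$ be the optimal pair, and put $z^*_t=-B^\top Y_\theta(t,X^*_t)$. Any control $\alpha$ has state $X_s=X_s^*+\int_0^se^{A(s-t)}B(\alpha_t-\alpha_t^*)dt$. Fubini's theorem and the Markov property therefore give
$$
J(\alpha;\theta)-V^\star(\theta)=\mathbb E\int_0^T\big(r_t+h(\alpha_t)-h(\alpha^*_t)-z_t^*\cdot(\alpha_t-\alpha_t^*)\big)dt,\tag{3.2}
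$$
where $r_t=f_0(X_t)-f_0(X_t^*)-\nabla f_0(X_t^*)\cdot(X_t-X_t^*)$ lies in $[0,C|X_t-X^*_t|^2]$.

Put $\bar\alpha=\nabla F(z^*)$ and $\alpha=\alpha^*+\varepsilon(\bar\alpha-\alpha^*)$. By strong convexity, (3.2) is at most $(C\varepsilon^2-c\varepsilon)\|\bar\alpha-\alpha^*\|^2$. Optimality forces $\alpha^*=\bar\alpha$. By full support, $\psi_\theta(t,\cdot)=\nabla F(-B^\top Y_\theta(t,\cdot))$ for almost every $t$. Redefining $\psi_\theta$ at the other times changes no trajectory, and preserves the bounds of Proposition 1.1 by (3.1).

Finally, let $\delta$ denote the difference between quantities along the trajectories started from $(t,x)$ and $(t,x')$. The same Fubini computation gives
$$
(x-x')\cdot\delta Y_t=\mathbb E\int_t^T\big(\delta X_s\cdot\delta\nabla f_0(X_s)-\delta\alpha_s\cdot B^\top\delta Y_s\big)ds\ge c\tau|x-x'|^2,
$$
since $f_0$ is strongly convex and $\nabla F$ is monotone. A continuous strongly monotone map of $\mathbb R^d$ is onto. ∎

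*Proof of Proposition 2.2.* Let $w=(u,v)\in\mathbb R^d\times\mathbb R^p$. By continuity and full support, $\|w\cdot Z^\theta\|=0$ is equivalent to
$$
u\cdot x+v\cdot\nabla F(-B^\top Y_\theta(t,x))=0\quad\text{for all }(t,x).\tag{3.3}
$$
As $Y_\theta(T,\cdot)=0$, this forces $u=0$. By surjectivity at any $t<T$, (3.3) is then equivalent to $v\cdot\nabla F(B^\top y)=0$ for all $y$. ∎

The identity (3.2) also gives the stability estimates needed below. Part 2 is the quadratic performance gap, obtained in [13] for smooth and entropy-regularised costs under different hypotheses.

**Lemma 3.2.**

1. *The map $(\theta,\theta')\mapsto Z^{\theta,\psi_{\theta'}}$ is Lipschitz for $\|\cdot\|$. Hence $\Lambda_{\min}(\psi_{\theta'},\theta)^{1/2}$ is Lipschitz on $\Theta^2$.*
2. *$\Delta(\psi_{\theta'},\theta)\le C|\theta-\theta'|^2$.*
3. *For every feedback $\psi$, with $C$ independent of $\psi$,*
$$\|Z^{\theta,\psi}-Z^\theta\|^2+\|(\psi-\psi_\theta)(\cdot,X^{\theta,\psi})\|^2\le C\Delta(\psi,\theta).$$

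*Proof.* Part 1 follows from Proposition 1.1 and Gronwall's lemma.

For part 2, the control is $\alpha=\nabla F(z)$ with $z_t=-B'^\top Y_{\theta'}(t,X_t)$. Since $z\in\partial h(\alpha)$, the integrand in (3.2) is at most
$$r+(z-z^*)\cdot(\alpha-\alpha^*)\le C|X-X^*|^2+C|z-z^*|^2.$$
Now use part 1 and (3.1).

For part 3, (3.2) and strong convexity give $\Delta(\psi,\theta)\ge c\|\alpha-\alpha^*\|^2$. It remains to note that $\|X-X^*\|\le C\|\alpha-\alpha^*\|$ and that $\psi_\theta$ is $C$-Lipschitz. ∎

## 4 Proofs of Theorem 2.1 and Corollary 2.3

Write $\beta_n(\theta)=(\lambda(\theta)+n^{-1/2})^{-1}$. Note that $c\le \beta_n\le\sqrt n$.

### 4.1 Upper bound

Fix $\theta$ and a cycle $k$, put $n=2^k$, and condition on the earlier cycles. We may generate the exploration episodes in any case, and discard them if unused. Let $G^e$ be their Gram matrix. Let $\Gamma_1,\dots,\Gamma_n$ be the independent Gram matrices of the greedy episodes, and set
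$$\bar G=n\,\mathbb E\Gamma_1+\sqrt n\,I,\qquad \Lambda=\Lambda_{\min}(\psi_{\theta_k},\theta).$$
Thus $\lambda_{\min}(\bar G)=n\Lambda+\sqrt n$.

We claim that the event
$$\mathcal A=\{G^g+\sqrt n\,I\succeq\tfrac12\bar G,\ \ G^e\succeq c\sqrt n\,I\}$$
has probability at least $1-C/n$. The matrices $\xi_i=\bar G^{-1/2}\Gamma_i\bar G^{-1/2}$ satisfy
$$n\,\mathbb E\operatorname{tr}\xi_1\le d+p,\qquad|\xi_1|\le\operatorname{tr}\xi_1\le n^{-1/2}\operatorname{tr}\Gamma_1.$$
Every moment of $\operatorname{tr}\Gamma_1$ is uniformly bounded, so $n\mathbb E|\xi_1|^8\le Cn^{-3}$. Splitting at $\operatorname{tr}\Gamma_1=n^{1/4}$ gives $n\mathbb E|\xi_1|^2\le Cn^{-1/4}$. Rosenthal's inequality now yields $\mathbb E|\sum_i(\xi_i-\mathbb E\xi_i)|^8\le C/n$, which controls the first condition in $\mathcal A$. The second follows from Proposition 1.1(2) and a fourth-moment bound. This proves the claim.

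On $\mathcal A$ we have $G\succeq c\bar G$ whether or not the algorithm explores, since $G=G^g\succeq\sqrt nI$ when it does not. Before projection, the estimation error is $(M-\theta)(I+G)^{-1}$, where $M=\sum\int dW_tZ_t^\top$. Let $M^g$ and $M^e$ be the corresponding sums over greedy and exploration episodes. On $\mathcal A$,
$$
|\theta_{k+1}-\theta|^2\le\frac{C}{n\Lambda+\sqrt n}\big(1+|M^g\bar G^{-1/2}|^2+|M^e\bar G^{-1/2}|^2\big).
$$
The bracket has bounded expectation by Itô's isometry. Moreover, exploration on $\mathcal A$ implies $n\Lambda+\sqrt n\le4\sqrt n$. As $\Theta$ and $\Lambda$ are bounded, we obtain, conditionally on the earlier cycles,
$$
\mathbb E|\theta_{k+1}-\theta|^2+n^{-1/2}\,\mathbb P(\text{cycle }k\text{ explores})\le\frac C{n\Lambda+\sqrt n}.\tag{4.1}
$$

Applying (4.1) to the previous cycle shows that, unconditionally, $\mathbb E|\theta_k-\theta|^2\le Cn^{-1/2}$. This is trivial for $k=1$. By Lemma 3.2(1), $\lambda(\theta)\le2\Lambda+C|\theta_k-\theta|^2$. Therefore
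$$
\mathbb E\frac1{n\Lambda+\sqrt n}\le\frac{2+C\sqrt n\,\mathbb E|\theta_k-\theta|^2}{n\lambda(\theta)+\sqrt n}\le\frac{C\beta_n(\theta)}n.
$$
By (4.1), Lemma 3.2(2) and the boundedness of $\Delta(\psi^e,\theta)$, cycle $k$ has expected regret at most $C\beta_n(\theta)$. The first $N$ episodes meet only cycles with $n\le2N$, and
$$\beta_n\asymp\sum_{n/4<m\le n/2}(\sqrt m+m\lambda)^{-1}.$$
Summing over cycles proves Theorem 2.1(1). ∎

### 4.2 Lower bound

We first find a direction that is poorly observed but affects the optimal action.

**Lemma 4.1.** *Suppose (H.1) and (H.2) hold. For each $\theta_0\in\Theta$ there is a unit vector $w\in\mathbb R^{d+p}$ with $\|w\cdot Z^{\theta_0}\|^2\le C\lambda(\theta_0)$ and the following property. If $0<\varepsilon\le c$ and both $\theta$ and $\theta'=\theta+\varepsilon e_1w^\top$ lie in $\Theta$, then every feedback $\psi$ satisfies*
$$\Delta(\psi,\theta)+\Delta(\psi,\theta')\ge c\varepsilon^2.$$

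*Proof.* By (H.2), for $z,z'$ near $0$,
$$|\nabla F(z)-\nabla F(z')|\ge c|\Pi(z-z')|.\tag{4.2}$$
Here $\Pi=I$ in the first case of (H.2). For the entropy, $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, and $\nabla F(0)=\mathbf 1/p$.

For unit $w=(u,v)$, the continuous function $\|w\cdot Z^\theta\|+|\Pi v|$ has no zero. Indeed, by (3.3) a zero would satisfy $u=0$, $v\cdot\nabla F(0)=0$ and $\Pi v=0$, so that $w=0$. By compactness the function is at least $2\eta$ for some $\eta\in(0,1)$. If $\lambda(\theta_0)\le\eta^2$, let $w$ attain $\lambda(\theta_0)$. Otherwise take any unit $w=(0,v)$ with $\Pi v=v$. In both cases $|\Pi v|\ge\eta$ and $\|w\cdot Z^{\theta_0}\|^2\le C\lambda(\theta_0)$.

Fix a ball $U$ on which $\partial_1f_0\ge1$. For $x\in U$, (3.1) gives
$$B'^\top Y_{\theta'}-B^\top Y_\theta=\varepsilon\tau\big(v\,\partial_1f_0(x)+O(\sqrt\tau)\big).$$
By (4.2), there is thus a fixed interval $\mathcal I\subset(0,T)$ near $T$ such that
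$$|\psi_{\theta'}-\psi_\theta|\ge c\varepsilon\quad\text{on }\mathcal I\times U.\tag{4.3}$$

Let $P^{\theta,\psi}$ be the law of the state path, and let $\mathcal E$ be the event that the path stays in $U$ during $\mathcal I$. The law of $x_0+W$ charges $\mathcal E$ and has uniformly bounded relative entropy with respect to $P^{\theta,\psi_\theta}$. Hence $P^{\theta,\psi_\theta}(\mathcal E)\ge c_0>0$ uniformly in $\theta$.

We may assume that $\Delta(\psi,\theta)$ is below a small constant, as otherwise there is nothing to prove. Girsanov's theorem and Lemma 3.2(3) give
$$\mathrm{KL}(P^{\theta,\psi}\,\|\,P^{\theta,\psi_\theta})\le C\Delta(\psi,\theta),\qquad\mathrm{KL}(P^{\theta,\psi}\,\|\,P^{\theta',\psi})\le C\varepsilon^2.$$
By Pinsker's inequality, the measure $\mu=P^{\theta,\psi}\wedge P^{\theta',\psi}$ satisfies $\mu(\mathcal E)\ge c_0/2$ for small $\varepsilon$. Lemma 3.2(3) and (4.3) then give
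$$
C\big(\Delta(\psi,\theta)+\Delta(\psi,\theta')\big)\ge\int_{\mathcal E}\int_{\mathcal I}\big(|\psi-\psi_\theta|^2+|\psi-\psi_{\theta'}|^2\big)(t,X_t)\,dt\,d\mu\ge c\varepsilon^2.\qquad∎
$$

*Proof of Theorem 2.1(2).* The upper bound follows from part 1. For the lower bound we may take $\pi$ uniform. Fix an algorithm and abbreviate its regret to $\mathcal R_N(\theta)$. Let $n\in\{1,2,4,\dots\}$ satisfy $2n-1\le N$, and let $\rho_n(\theta)$ be the regret over episodes $n,\dots,2n-1$.

Divide $\Theta$ into congruent cubes of side $\asymp n^{-1/4}$. For a cube $Q$, take $w$ from Lemma 4.1 at its centre, and let $\beta_Q$ be the value of $\beta_n$ there. By Lemma 3.2(1), throughout $Q$,
$$\beta_n(\theta)\asymp\beta_Q,\qquad\|w\cdot Z^\theta\|^2\le C/\beta_Q.$$
Set $\varepsilon^2=\delta\beta_Q/n\le\delta n^{-1/2}$ and $\theta'=\theta+\varepsilon e_1w^\top$, with $\delta$ a small constant. Then $Q^\circ=\{\theta\in Q:\theta'\in Q\}$ has at least half the volume of $Q$.

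Let $\theta\in Q^\circ$. By the chain rule and Lemma 3.2(3), the relative entropy between the laws of the first $2n-1$ episodes under $\theta$ and $\theta'$ is
$$
\frac{\varepsilon^2}2\sum_{m<2n}\mathbb E_\theta\|w\cdot Z^{\theta,\Psi_m}\|^2\le C\varepsilon^2\Big(\frac n{\beta_Q}+\mathcal R_N(\theta)\Big).
$$
If $\mathcal R_N(\theta)\le\sqrt n$, this is at most $C\delta$. The two laws are then within $1/2$ in total variation, and Lemma 4.1 gives $\rho_n(\theta)+\rho_n(\theta')\ge cn\varepsilon^2$. Since $\beta_Q\le\sqrt n$, in all cases
$$
c\beta_Q\le\rho_n(\theta)+\rho_n(\theta')+\sqrt n\,\mathbf 1\{\sqrt n<\mathcal R_N(\theta)\}.\tag{4.4}
$$

Integrate over $Q^\circ$, and sum over $Q$ and $n$. On the right, use
$$\sum_n\rho_n\le\mathcal R_N,\qquad\sum_n\sqrt n\,\mathbf 1\{\sqrt n<\mathcal R_N\}\le4\mathcal R_N.$$
On the left, use $\beta_n\ge\sum_{m=n}^{2n-1}(\sqrt m+m\lambda)^{-1}$. The blocks cover at least the first half of the episodes, so $\sum_n\beta_n\ge\Phi_N(\lambda)/2$. This gives $\int\mathcal R_N\,d\pi\ge c\int\Phi_N(\lambda)\,d\pi$. ∎

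*Proof of Corollary 2.3.* We have $\Phi_N(\lambda)\le\min\{2\sqrt N,(1+\ln N)/\lambda\}$. Part 1 follows from Theorem 2.1, Proposition 2.2 and dominated convergence.

In part 2, the set $\{\lambda=0\}\subset\Theta$ has positive volume because $\mathcal D$ is a cone. Hence $\mathcal R_N^\star\asymp\sqrt N$. Now apply (4.4) with $N=2n-1$ to the cubes meeting this set, for which $\beta_Q\asymp\sqrt n$. It shows that $\mathcal R_N\ge c\sqrt N$ on at least a quarter of each such cube. So $\mathcal R_N/\sqrt N$ does not tend to zero in measure. ∎

## 5 Proofs of Theorem 2.4 and Proposition 2.5

Under (H.1) and (H.3), $F$ is strongly convex and $\nabla F=(\nabla h)^{-1}$. By the inverse function theorem, $F$ is analytic on $\mathbb R^p\setminus\{0\}$ with positive definite Hessian.

*Proof of Theorem 2.4(1).* If $p\le d$, then $y\mapsto\nabla F(B^\top y)$ is onto for almost every $B$, and $h$ is self-exploring. So $p>d$, and the set $\mathcal X$ of $d\times p$ matrices of rank $d$ is connected.

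A matrix $B$ lies in $\mathcal D$ exactly when $\det[\nabla F(B^\top y_1),\dots,\nabla F(B^\top y_p)]=0$ for all nonzero $y_1,\dots,y_p$. Each determinant is analytic on $\mathcal X$ and vanishes on a set of positive measure. Thus $\mathcal D\supset\mathcal X$. Since $\mathcal D$ is closed, it is all of $\mathbb R^{d\times p}$.

Fix $z_0\ne0$, and consider the polynomial maps
$$c_j(z)=\frac{d^j}{ds^j}\nabla F(z_0+sz)\Big|_{s=0},\qquad j\ge0.$$
If $z$ is not parallel to $z_0$, the line $z_0+\mathbb Rz$ avoids the origin. By analyticity, the vectors $c_j(z)$ have the same span as $\nabla F(z_0+\mathbb Rz)$. This span is proper, because for $d\ge2$ the line lies in the row space of some $B$.

Hence the $c_j$ have rank less than $p$ over the field of rational functions of $z$. Clearing denominators gives a nonzero polynomial map $\zeta$ with $\zeta\cdot c_j=0$ for all $j$. Then $\zeta(z)\cdot\nabla F(z_0+z)=0$ for all $z$, by continuity. Take $\xi=\zeta(\cdot-z_0)$. ∎

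*Proof of Theorem 2.4(2).* A linear change of control coordinates multiplies $\mathcal D$ on the right by an invertible matrix, so it preserves self-exploration. Suppose $h$ depends only on $|a'|$ and $a''$. Then $F$ has the same form, and $\nabla_{z'}F(z)$ is a multiple of $z'$. For any $B$, choose $v=(v',0)\ne0$ with $Bv=0$. Then $v\cdot\nabla F(B^\top y)=0$ for all $y$, so $B\in\mathcal D$.

Conversely, suppose $h$ is not self-exploring. By part 1, $d<p\le2d$ and every $B$ lies in $\mathcal D$. For $B\in\mathcal X$ and $a,a'\in\mathbb R^p$, define functions of $y\in\mathbb R^d\setminus\{0\}$ by
$$\phi_B(a)(y)=a\cdot\nabla F(B^\top y),\qquad H_B(a,a')(y)=a^\top\nabla^2F(B^\top y)a'.$$
Let $K_B\neq\{0\}$ be the kernel of $\phi_B$, and $S_B$ its range. Then $\dim S_B\le2d-1$.

We work on a small ball $\mathcal O\subset\mathcal X$ where the rank of $\phi_B$ is maximal. There $K_B$ is the kernel of evaluation at finitely many fixed points $y$, so it has an analytic frame. We usually drop the subscript $B$.

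Let $\partial_{k,a}$ denote differentiation in $B$ in the direction $e_ka^\top$. For any analytic map $u:\mathcal O\to\mathbb R^p$,
$$\partial_{k,a}[\phi(u)]=\phi(\partial_{k,a}u)+y_kH(u,a).\tag{5.1}$$
Fix a nowhere vanishing analytic section $v$ of $K$, and put
$$q=H(v,v)>0,\qquad D_k=\partial_{k,v(B)},\qquad u_k=D_kv.$$
By (5.1),
$$\phi(u_k)=-y_kq,\qquad k=1,\dots,d.\tag{5.2}$$

**Step 1: if $g$ is continuous on $\mathbb R^d\setminus\{0\}$ and $y_kg\in S$ for all $k$, then $g\in\mathbb Rq$.**

The $2d$ functions $y_kg$ and $y_kq$ lie in $S$, so they are linearly dependent. Thus $\ell_1g=\ell_2q$ for linear forms $\ell_1,\ell_2$, not both zero. As $q>0$, the form $\ell_2$ vanishes wherever $\ell_1$ does. Hence $\ell_1\ne0$ and $\ell_2$ is a multiple of $\ell_1$. The claim follows by continuity. This is the only use of $p\le2d$.

**Step 2: the following subspace does not depend on $B\in\mathcal O$:**
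$$E_B=K_B\oplus\operatorname{span}(u_1,\dots,u_d)=\{a:\ \phi(a)=\ell q\text{ for a linear form }\ell\}.$$

The two descriptions agree by (5.2), and $\dim E_B\ge d+1$. For a section $\tilde v$ of $K$, (5.1) gives $\phi(\partial_{k,a}\tilde v)=-y_kH(\tilde v,a)$ for every $k$. By Step 1, $H(\tilde v,a)\in\mathbb Rq$. Therefore
$$\text{all first derivatives of sections of }K\text{ lie in }E.\tag{5.3}$$

Next apply $D_k$ to (5.2) with index $j$:
$$-y_jD_kq=\phi(D_ku_j)+y_kH(u_j,v).$$
We have just seen that $H(u_j,v)\in\mathbb Rq$. So the right side lies in $S$ for every $j$, and Step 1 gives $D_kq\in\mathbb Rq$. The same identity now shows that $D_ku_j\in E$. Together with (5.3), this proves that $D_k$ maps sections of $E$ to sections of $E$.

For any constant directional derivative $\partial$,
$$\partial u_k=D_k(\partial v)+[\partial,D_k]v.$$
The first term lies in $E$ because $\partial v$ is a section of $E$. The second lies in $E$ by (5.3), since the commutator is a vector field. Thus every derivative of a frame of $E$ lies in $E$, and $E$ is constant on $\mathcal O$.

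**Step 3: $F$ is invariant under the rotations of certain hyperplanes of $E$.**

Fix $B_0\in\mathcal O$ and $y_0\ne0$. Put $z_0=B_0^\top y_0$, $H_0=\nabla^2F(z_0)$ and
$$E_0=\{a\in E:a\cdot\nabla F(z_0)=0\}.$$
By (5.2), $E_0$ is a hyperplane of $E$.

Let $B\in\mathcal O$ satisfy $B^\top y_0=z_0$. For $a\in E_0$, Step 2 gives $a\cdot\nabla F(B^\top y)=\ell_a(y)q_B(y)$ with $\ell_a(y_0)=0$. Differentiating at $y_0$ in the direction $y$ gives $a^\top H_0B^\top y=\ell_a(y)q_B(y_0)$. Hence, at $z=B^\top y$,
$$a\cdot\nabla F(z)=\frac{q_B(y)}{q_B(y_0)}\,a^\top H_0z\qquad\text{for all }a\in E_0.$$
It follows that
$$\big((a'a^\top-aa'^\top)H_0z\big)\cdot\nabla F(z)=0\qquad\text{for all }a,a'\in E_0.\tag{5.4}$$
Since $d\ge2$, we can fix $y$ linearly independent of $y_0$. As $B$ varies, the points $z=B^\top y$ then fill an open set. By analyticity, (5.4) holds for all $z$.

The group of invertible linear maps preserving $F$ is compact, because it preserves a bounded sublevel set with nonempty interior. Give $\mathbb R^p$ an invariant inner product, so that the Lie algebra $\mathfrak g$ of this group consists of skew maps. By (5.4), $\mathfrak g$ contains the maps $(a'a^\top-aa'^\top)H_0$. Their ranges lie in $E_0$, and they span a space of dimension $\binom{\dim E_0}2$. Therefore $\mathfrak{so}(E_0)\subset\mathfrak g$.

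**Step 4: conclusion.**

The choices $y_0=e_1$ and $y_0=e_2$ give different hyperplanes $E_0$, since by (5.2) $u_2(B_0)$ lies in the first but not the second. As $\dim E_0\ge2$, the algebra $\mathfrak{so}(E_0)$ acts irreducibly on $\mathfrak{so}(E)/\mathfrak{so}(E_0)\cong E_0$. It is therefore a maximal subalgebra of $\mathfrak{so}(E)$, and the two copies generate $\mathfrak{so}(E)$.

So $F$ is invariant under the rotations of any $(d+1)$-dimensional subspace of $E$. In orthonormal coordinates adapted to that subspace, $F$ depends only on $|z'|$ and $z''$. The same holds for $h=F^*$ in the dual coordinates. ∎

*Proof of Proposition 2.5.* After a linear change of coordinates, $R=I$. Let $\mathcal K$ be the constraint polytope, or the unit ball of the dual norm. Then $\nabla F=\operatorname{proj}_{\mathcal K}$, or $\nabla F=\mathrm{id}-\operatorname{proj}_{\mathcal K}$, respectively. This map is continuous, and is affine with symmetric Jacobian on each chamber of a finite hyperplane arrangement. Across a wall with normal $\nu$, the jump of the Jacobian is symmetric and vanishes on $\nu^\perp$. So it equals $\kappa\nu\nu^\top$ for some $\kappa\in\mathbb R$.

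For almost every $z$, the ray $\{sz:s>0\}$ crosses one wall at a time, transversally, and $z$ lies in the interior of the normal cone at a vertex of $\mathcal K$. Along such a ray, the Jacobian of $\operatorname{proj}_{\mathcal K}$ is $I$ for small $s$ and $0$ for large $s$.

Suppose $v\cdot\nabla F(sz)=0$ for all $s>0$. Differentiating on both sides of a wall gives $\kappa(v\cdot\nu)(\nu\cdot z)=0$. So every jump annihilates $v$. The jumps sum to $\pm I$, whence $v=0$. Taking $z$ to be the first row of $B$ shows that $\mathcal D$ is null. ∎

## 6 Proof of Theorem 2.6

Let $b_1,\dots,b_p$ be the columns of $B$. For the quadratic and entropy costs respectively, put
$$
\nu(B,v)=|Bv|\qquad\text{and}\qquad\nu(B,v)=\max_{|\gamma|\le p-1}\Big|\sum_{i=1}^pv_ib_i^\gamma\Big|,
$$
where $\gamma$ runs over multi-indices. Let $\sigma(B)=\min_{|v|=1}\nu(B,v)$.

**Lemma 6.1.** *In both cases, $\lambda(\theta)\asymp\sigma(B)^2$ on $\Theta$.*

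*Proof.* Let $\phi(y)=v\cdot\nabla F(-B^\top y)$. We need two properties.

- (a) $|\phi(y)|\le C\nu(B,v)e^{C|y|}$.
- (b) If $B_j$ is bounded and $\nu(B_j,v_j)\to\nu_\infty<\infty$, then a subsequence of $\phi_j$ converges locally uniformly. The limit is nonzero if $\nu_\infty>0$.

Both are clear for the quadratic cost. For the entropy, $\phi=g/\sum_ie^{-b_i\cdot y}$ with $g(y)=\sum_iv_ie^{-b_i\cdot y}$. For a unit vector $\omega\in\mathbb C^d$, the function $s\mapsto g(s\omega)$ is annihilated by $\prod_i(\partial_s+b_i\cdot\omega)$. This is an equation of order $p$ with bounded coefficients, and its initial data are bounded by $C\nu(B,v)$. Hence $|g(y)|\le C\nu(B,v)e^{C|y|}$ on $\mathbb C^d$, which gives (a). Montel's theorem gives (b), because $\nu(B,v)=\max_{|\gamma|\le p-1}|\partial^\gamma g(0)|$.

The optimal state has uniformly bounded exponential moments. So (a) and (3.1) give $\lambda\le C\sigma^2$.

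For the reverse inequality it suffices to show that
$$\|(u,v)\cdot Z^\theta\|\ge c\big(|u|+\nu(B,v)\big).$$
Otherwise there are $\theta_j,u_j,v_j$ with $|u_j|+\nu(B_j,v_j)=1$ for which the left side tends to zero. By (b), along a subsequence $\theta_j\to\theta$, $u_j\to u$ and $\phi_j\to\phi$, with $(u,\phi)\ne0$. Lemma 3.2(1), Fatou's lemma and full support give $u\cdot x+\phi(Y_\theta(t,x))=0$ for all $(t,x)$. Taking $t=T$ gives $u=0$. Surjectivity then gives $\phi=0$, a contradiction. ∎

*Proof of Theorem 2.6.* We may take $\pi$ uniform, so that the columns are independent and uniform on $[-L,L]^d$. By Theorem 2.1 and Lemma 6.1,
$$
\mathcal R_N^\star\asymp\sum_{m=1}^N\frac1m\,\mathbb E\big[\max(\sigma,m^{-1/4})^{-2}\big]
=\sum_{m=1}^N\frac2m\int_{m^{-1/4}}^\infty\frac{\mathbb P(\sigma\le\varepsilon)}{\varepsilon^3}\,d\varepsilon.\tag{6.1}
$$
It remains to estimate $\mathbb P(\sigma\le\varepsilon)$ for small $\varepsilon$.

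**Quadratic cost.** If $p>d$, then $\sigma=0$. Otherwise
$$\sigma\asymp\min_i\operatorname{dist}\big(b_i,\operatorname{span}\{b_j:j\ne i\}\big).$$
Conditioning on the other columns gives $\mathbb P(\sigma\le\varepsilon)\asymp\varepsilon^{d-p+1}$. The four rates follow from (6.1).

**Entropy.** Let $P$ be a polynomial of degree at most $p-1$, with bounded coefficients, that vanishes at $b_j$ for all $j\ne i$. Then
$$|v_iP(b_i)|=\Big|\sum_jv_jP(b_j)\Big|\le C\nu(B,v).\tag{6.2}$$
Take $P(b)=\prod_{j\ne i}\omega_j\cdot(b-b_j)$, with $\omega_j$ a unit vector along $b_i-b_j$, and choose $i$ with $|v_i|$ maximal. This gives the first inequality in
$$c\min_i\prod_{j\ne i}|b_i-b_j|\le\sigma\le C\min_{i\ne j}|b_i-b_j|.\tag{6.3}$$
The second comes from $v=(e_i-e_j)/\sqrt2$. Together they identify $\mathcal D$.

*The case $d\ge3$.* Given $b_i$, the distances $|b_i-b_j|$ are independent with uniformly bounded negative second moments. So $\mathbb E\sigma^{-2}<\infty$ by (6.3). Since $\sigma$ is bounded, (6.1) has order $\ln N$.

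*The case $d=1$.* Here the first inequality in (6.3) can be reversed, as in Gautschi's estimates for Vandermonde matrices [4]. Indeed, the divided-difference weights $v_i=\prod_{j\ne i}(b_i-b_j)^{-1}$ satisfy $\sum_iv_ib_i^k=0$ for $k<p-1$ and $\sum_iv_ib_i^{p-1}=1$. So $\nu(B,v)=1$, and $\sigma\asymp\min_i\prod_{j\ne i}|b_i-b_j|$.

Given $b_i$, these $p-1$ distances are independent. Each lies stochastically between $L$ and $2L$ times a uniform variable on $[0,1]$. Hence
$$\mathbb P(\sigma\le\varepsilon)\asymp\varepsilon\big(\ln(1/\varepsilon)\big)^{p-2},$$
and (6.1) has order $N^{1/4}(\ln N)^{p-2}$.

*The case $d=2$.* We show that $\mathbb P(\sigma\le\varepsilon)\asymp\varepsilon^2$. The lower bound, and the upper bound for $p=2$, follow from (6.3).

Let $p\ge3$ and fix $i$. Let $r_1\le\dots\le r_{p-1}$ be the distances from $b_i$ to the other columns, and let $\vartheta$ be the angle at $b_i$ between the nearest two. The line through those two columns is at distance at least $r_1|\sin\vartheta|/2$ from $b_i$. In (6.2) we may replace their two linear factors by the equation of this line. The better of the two choices gives
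$$
|P(b_i)|\ge c\,r_1\max(r_2,|\sin\vartheta|)\prod_{j\ge3}r_j\ge c\,r_1r_2^{2/3}|\sin\vartheta|^{1/3}\prod_{j\ge3}r_j.
$$
Use polar coordinates about $b_i$, and integrate first in $r_1$. The probability that the last expression is at most $C\varepsilon$ is bounded by
$$
C\varepsilon^2\int_0^{2\pi}|\sin\vartheta|^{-2/3}d\vartheta\int_0^{3L}r_2^{-1/3}\Big(\int_{r_2}^{3L}\frac{dr}r\Big)^{p-3}dr_2\le C\varepsilon^2.
$$
A union bound over $i$ completes the estimate. So (6.1) has order $\sum_{m\le N}(1+\ln m)/m\asymp(\ln N)^2$. ∎

## References

[1] M. Basei, X. Guo, A. Hu and Y. Zhang, *Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon*, J. Mach. Learn. Res. 23(178) (2022).

[2] J. Bu, D. Simchi-Levi and Y. Xu, *Online pricing with offline data: phase transition and inverse square law*, Management Sci. 68 (2022).

[3] A. Cassel, A. Cohen and T. Koren, *Logarithmic regret for learning linear quadratic regulators efficiently*, ICML, 2020.

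[4] W. Gautschi, *On inverses of Vandermonde and confluent Vandermonde matrices*, Numer. Math. 4 (1962).

[5] X. Guo, A. Hu and Y. Zhang, *Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls*, SIAM J. Control Optim. 61 (2023).

[6] S. Ivanov, D. Mamaev and A. Nordskova, *Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem*, arXiv:2311.12231.

[7] C. Jia, *Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control*, arXiv:2609.33154.

[8] S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math. 16 (1939).

[9] T. L. Lai and C. Z. Wei, *Asymptotically efficient self-tuning regulators*, SIAM J. Control Optim. 25 (1987).

[10] Z. Liu, *Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR*, arXiv:2609.37063.

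[11] Z. Liu, *Minimax regret rates for adaptive LQG control on fixed parameter sets*, arXiv:2611.01739.

[12] M. Simchowitz and D. J. Foster, *Naive exploration is optimal for online LQR*, ICML, 2020.

[13] L. Szpruch, T. Treetanthiploet and Y. Zhang, *Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models*, Ann. Appl. Probab. 36 (2026), 959–1001; arXiv:2112.10264.

[14] V. Timorin, *Planarizations and maps taking lines to linear webs of conics*, Math. Res. Lett. 19 (2012).

[15] L. Vignola, M. Zeilinger and B. D. Lee, *Polylogarithmic regret via certainty equivalence in degenerate LQR*, arXiv:2611.21927.

[16] J. Wang, B. D. Lee, I. Ziemann and N. Matni, *Logarithmic regret for nonlinear control*, 2025.

[17] I. Ziemann and H. Sandberg, *On uninformative optimal policies in adaptive LQR with unknown B-matrix*, L4DC, 2021.
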